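\documentclass[twocolumn,twoside,10pt]{IEEEtran}

\usepackage{amsfonts,amsmath,algorithmic}

\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\Tk}{\mathcal{T}_k}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sh}{\hat{s}}
\newcommand{\tF}{\tilde{F}}
\newcommand{\tG}{\tilde{G}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{A short proof of the complexity bound for exact tree projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cartis and Thompson that their ETP algorithm projects a signal of dimension $N$ onto the $k$-sparse wavelet trees of order $d$ using at most $3d^2Nk+N$ additions and comparisons. The proof counts the work for one subtree cardinality $l$ at a time. At most $2N/l$ nodes deal with this cardinality, and each spends at most $2dl$ operations on it. The factor $l$ cancels, and the smaller bound $4dNk$ follows.
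\end{abstract}

\begin{IEEEkeywords}
Tree sparsity, wavelets, exact projection, dynamic programming, complexity analysis.
\end{IEEEkeywords}

\section{Introduction}\label{intro}

The wavelet coefficients of a signal are indexed by the nodes of a tree, and for many signals the significant ones form a connected set containing the root. Compression and recovery methods that use this structure need a \textit{tree projection}: the best approximation to a given vector by one supported on such a set of $k$ nodes. Cartis and Thompson~\cite{CT} gave a dynamic programming (DP) algorithm for this task, called ETP. Their main result~\cite[Theorem~2]{CT} bounds its cost by $3d^2Nk+N$ additions and comparisons, where $N$ is the signal dimension and $d$ is the tree order. Since ETP may spend of order $k^2$ operations at one node, the obvious bound for fixed $d$ is only $\mO(Nk^2)$.

Several ways of saving the factor $k$ in DPs of this kind are known. The proof in~\cite{CT} sums the cost over the levels of the tree. It cuts the sum at the level where subtree sizes pass $k$, evaluates two geometric series, and treats small $k$ and the root separately. Cole and Karloff~\cite[Lemma~4]{CK} bound the cost of merging truncated tables on an arbitrary tree by a double induction, with one hypothesis for subtrees of size at most $k$ and another for larger ones. The shortest earlier argument we know is programming-contest folklore, for which we have no original source. It renumbers the nodes in depth-first order, so that each merge joins two adjacent intervals. It then charges each candidate sum to a pair of nodes, and checks that the two nodes are $\mO(k)$ apart and that no pair is charged twice.

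In this paper, we group the work by the cardinality $l$ of the subtree being computed. In the numbering that ETP already uses, node $i$ can work on cardinality $l$ only if
$$i\,l\le 2N.$$
This inequality gives the same bound on the cost of every cardinality. The resulting count needs no induction, no renumbering, no charging scheme and no division into small and large subtrees. It gives $4dNk$, which is below the bound of~\cite{CT} for every $d\ge2$.

That few nodes have many descendants is a familiar observation. It underlies the linear-time construction of a heap~\cite[Section~6.3]{CLRS}. Closer to our setting, Alstrup et al.~\cite{layout} speed up a tree DP by trimming all subtrees of size at most $B$, which leaves fewer than $N/B$ branching nodes, each of cost $\mO(B^2)$. They use a single threshold and handle the trimmed subtrees by other means. Our contribution is to apply the observation at every threshold $l$, and only to the work done for that $l$, so that nothing is left over.

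Among related algorithms, Baldassarre et al.~\cite{groups} independently gave a DP similar to ETP, and the order $\mO(dNk)$ for regular trees is already stated in their paper. The tree knapsack algorithms of Johnson and Niemi~\cite{JN} and of Cho and Shaw~\cite{CS} run in time $\mO(Nk)$ on any tree. They avoid merging tables, so their analysis does not bound the cost of ETP.

\section{Preliminaries}\label{prelim}

We use the tree of~\cite{CT}. Let $d,J\ge2$ be integers, let $N=d^J$, and let $2\le k\le N$. Level $0$ consists of the root, node $1$. For $1\le j\le J$, level $j$ consists of the nodes $d^{j-1}<i\le d^j$. The children of the root are $2,\ldots,d$, those of a node $2\le i\le N/d$ are $d(i-1)+1,\ldots,di$, and the nodes in level $J$ are leaves. Counting a node among its own descendants, a node in level $j$ has $n_j$ descendants, where
$$n_0=d^J,\qquad n_j=\frac{d^{J+1-j}-1}{d-1}\quad(1\le j\le J).$$
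Since $d/(d-1)\le2$, we have
\begin{equation}\label{size}
n_j\le 2d^{J-j}\qquad(0\le j\le J).
\end{equation}

A \textit{tree at} $i$ is a set of descendants of $i$ that contains $i$ and the parent of each of its other members. Let $\Tk$ be the family of trees at the root with cardinality $k$. For $y\in\RR^N$, the projection $\mP_k(y)$ is a minimizer of $\|z-y\|_2$ over the vectors $z$ that vanish outside some member of $\Tk$; in case of ties, any minimizer will do. Define the \textit{energy} of a set $\Omega$ to be $E(\Omega)=\sum_{i\in\Omega}y_i^2$. As observed in~\cite{CT}, projecting amounts to maximizing energy.

\begin{lem}\label{energy}
If $\Omega$ maximizes $E$ over $\Tk$, then the vector equal to $y$ on $\Omega$ and to zero elsewhere is a projection $\mP_k(y)$.
\end{lem}

\begin{IEEEproof}
If $z$ vanishes outside a set $\Omega'$, then $\|z-y\|_2^2\ge\|y\|_2^2-E(\Omega')$, with equality when $z$ agrees with $y$ on $\Omega'$.
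\end{IEEEproof}

\section{The ETP algorithm}\label{algorithm}

Algorithm~1 restates ETP, with the loops for the root and for the other nodes written as one. At a node $i$ in level $j$, the first pass finds the largest energy $F(i,l)$ of a tree at $i$ with cardinality $l$, for each $l$ up to
\begin{equation}\label{Ldef}
L_j:=\min(n_j,\,k-j).
\end{equation}
The children of $i$ are incorporated one by one, and the counter $a$ bounds the cardinality attainable so far. The vector $G(i,l)$ has a component $G_c(i,l)$ for each child $c$, which records how many descendants of $c$ the best tree uses. The second pass follows these records down from the root.

The pseudocode in the arXiv version of~\cite{CT} has three slips, which we have corrected. It does not initialize the entries at the root, its backtracking loop skips the root, and it has $1$ in place of $0$ in the definition of $s_-$.\footnote{The value $s=0$ is needed so that a child can be left out. Without it, for $d=J=2$, $k=3$ and $y=(1,1,2,1)$, incorporating node $4$ overwrites the correct value $F(2,2)=5$ by $2$.} These corrections only add operations, so the count in Section~\ref{complexity} also covers the printed version.

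\medskip
\noindent\textbf{Algorithm 1. Exact tree projection (ETP)~\cite{CT}.}\\
\textbf{Inputs:} $d$, $y$, $k$.\\
\textbf{First pass:}
\begin{algorithmic}
\FOR {$j=J,\ldots,0$ and each node $i$ in level $j$}
\STATE $F(i,0)=0$, $F(i,1)=y_i^2$, $G(i,1)=0$, $a=1$
\FOR {each child $c$ of $i$, in increasing order}
\STATE $m=\min(L_j,\,a+L_{j+1})$
\FOR {$l=2:m$}
\STATE $s_-=\max(0,\,l-a)$
\STATE $s_+=\min(l-1,\,L_{j+1})$
\STATE $\sh=\displaystyle\argmax_{s_-\le s\le s_+}\,[F(c,s)+F(i,l-s)]$
\STATE $\tF(i,l)=F(c,\sh)+F(i,l-\sh)$
\STATE $\tG(i,l)=G(i,l-\sh)$, $\tG_c(i,l)=\sh$
\ENDFOR
\FOR {$l=2:m$}
\STATE $F(i,l)=\tF(i,l)$, $G(i,l)=\tG(i,l)$
\ENDFOR
\STATE $a=a+L_{j+1}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\textbf{Second pass:}
\begin{algorithmic}
\STATE $\tau=0$, $\tau_1=1$, $\Gamma_1=k$
\FOR {$i=1:N/d$}
\IF {$\tau_i=1$}
\FOR {each child $c$ of $i$ with $G_c(i,\Gamma_i)>0$}
\STATE $\tau_c=1$, $\Gamma_c=G_c(i,\Gamma_i)$
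\ENDFOR
\ENDIF
\ENDFOR
\end{algorithmic}
\textbf{Output:} $\hat y\in\RR^N$, where $\hat y_i=y_i\tau_i$.
\medskip

In~\cite{CT}, correctness is explained by the principle of optimality. For completeness we write out this routine verification, which plays no part in counting the operations.

\begin{lem}\label{correct}
Algorithm~1 returns $\mP_k(y)$.
\end{lem}

\begin{IEEEproof}
We show, by induction from level $J$ to level $0$, that the final value of $F(i,l)$ has its stated meaning for $1\le l\le L_j$. If $L_j\le1$, as at a leaf, the initialization suffices.

Otherwise $L_{j+1}\ge1$. Call a tree at $i$ \textit{available} if it has at most $L_j$ nodes and uses only children already incorporated. By (\ref{Ldef}), it contains at most $L_{j+1}$ descendants of each child, and so has at most $a$ nodes. We claim that, for $1\le l\le\min(L_j,a)$, available trees of cardinality $l$ exist and $F(i,l)$ is their largest energy. This holds initially, when $a=1$. Once $c$ is incorporated, the available trees of cardinality $l\le m$ are exactly the disjoint unions of a previously available tree of cardinality $l-s$ and a tree at $c$ of cardinality $s$ (empty if $s=0$). With the old value of $a$, the possible values of $s$ are given by
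$$1\le l-s\le a,\qquad 0\le s\le L_{j+1}.$$
This is the range $s_-\le s\le s_+$, which is nonempty because $l\le a+L_{j+1}$. Energies add over the union, so the claim is preserved. After the last child, all trees at $i$ with at most $L_j$ nodes are available. One of them has exactly $L_j$ nodes, since $L_j\le n_j$. Hence $a\ge L_j$, which completes the induction.

As $L_0=k$, the largest energy in $\Tk$ is $F(1,k)$. The assignments to $G$ maintain the identities
\begin{align*}
l&=1+\textstyle\sum_c G_c(i,l),\\
F(i,l)&=y_i^2+\textstyle\sum_c F(c,G_c(i,l)).
\end{align*}
The second pass expands them starting from $(i,l)=(1,k)$, and so marks a member of $\Tk$ with energy $F(1,k)$. Lemma~\ref{energy} now applies.
\end{IEEEproof}

\section{Complexity analysis}\label{complexity}

As in~\cite{CT}, we count the additions and comparisons of energies in the first pass and the tests in the second.\footnote{Index arithmetic, copying, and the products $y_i^2$ and $y_i\tau_i$ are counted neither here nor in~\cite{CT}. For fixed $d$, they also take time $\mO(Nk)$.}

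\begin{thm}\label{main}
For every $y\in\RR^N$, ETP calculates $\mP_k(y)$ with at most $4dNk$ additions/comparisons. Since $4d\le2d^2$, this is fewer than $3d^2Nk+N$.
\end{thm}

\begin{IEEEproof}
The output is $\mP_k(y)$ by Lemma~\ref{correct}. Fix a cardinality $l$ with $2\le l\le k$. Computing one value $\tF(i,l)$ costs at most $2l$ operations: since $0\le s\le l-1$, finding $\sh$ takes at most $l$ additions and $l-1$ comparisons, and one more addition follows.

If node $i$, in level $j$, computes such a value, then $i\le d^j$, and $l\le L_j\le2d^{J-j}$ by (\ref{size}) and (\ref{Ldef}). Multiplying gives
$$i\,l\le 2N.$$
So at most $2N/l$ nodes compute such a value, each at most once per child. All the work on cardinality $l$ therefore costs at most
$$\frac{2N}{l}\cdot d\cdot 2l=4dN,$$
and the first pass costs at most $4dN(k-1)$. The second pass tests each node at most once as a parent and once as a child, which adds at most $2N\le4dN$ comparisons.
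\end{IEEEproof}

\section{Conclusion}\label{conclusion}

The complexity theorem of Cartis and Thompson follows, with a smaller constant, from the inequality $il\le2N$: each cardinality costs ETP at most $4dN$ operations. The argument is short because it uses the balance of the wavelet tree, through (\ref{size}). For unbalanced trees, or for a constant independent of $d$, the longer inductive and pair-counting arguments described in Section~\ref{intro} remain the appropriate tools.

\end{document}
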